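# A Short Convergence Proof for a Proximal Bundle Method in Constrained Nonconvex Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Pang, Ma and Shen proposed a proximal bundle method that handles lower-$C^2$ constraints by an exact penalty and adjusts three parameters during the run. We give a short, self-contained proof of their convergence theorem. It needs no dual subproblem, no aggregate subgradient and no outside theorem on null steps. The hypotheses are those used in the original argument: a strengthened Slater condition, iterates that stay in a compact level set, and a convexification parameter that is eventually at least the threshold of the penalty function. Under them, the parameters become constant and every accumulation point of the stability centers is a KKT point. Two examples show that the original statement has to be read in this way: the level-set hypothesis cannot be omitted, and the centers need not converge. A third shows that, without the threshold hypothesis, the penalty parameter can diverge.

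**Keywords** Nonconvex optimization · Nonsmooth optimization · Exact penalty functions · Proximal bundle methods · Lower-$C^2$

**Mathematics Subject Classification** 90C26 · 65K05

## 1 Introduction

Bundle methods minimize a nonsmooth function by collecting its linearizations in a piecewise linear model. For a convex function the linearizations are minorants, and the convergence theory is built on this fact [1, 2]. For a lower-$C^2$ function they become minorants after a quadratic correction. The redistributed method of Hare and Sagastizábal [3, 4] estimates the size of that correction during the run.

Yang, Pang, Ma and Shen [5] extended this method to nonconvex constraints, using Kiwiel's rule [6] for raising an exact penalty. Their main result, [5, Theorem 4.2], concerns convergence to KKT points. More recent work on weakly convex functions provides rates [7–10], but the bundle methods studied there minimize one fixed function and have no penalty update. We know of no proof of the theorem other than the original one.

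That proof solves the dual of the subproblem, identifies the aggregate subgradient as an $\varepsilon$-subgradient, and stabilizes the three parameters separately. For null steps it then invokes a convergence theorem from [3]. Our proof rests on a single inequality, which says that the candidate point solves its subproblem. We test it at three points:

- at the stability center, to bound the step;
- at a point slightly closer to the Slater point, to bound the penalty;
- at an arbitrary point of the level set, to obtain stationarity.

The other two parameters are at most a constant times the penalty, so they stabilize with it. Null steps are handled by compactness.

Our statement differs from the printed one in two respects, and both changes are necessary. First, the proof in [5] uses that all iterates lie in a level set $L_0$. The algorithm does not guarantee this, so we state it as a hypothesis. Second, for infinitely many serious steps, [5] asserts convergence of the sequence but argues only about accumulation points. We prove the assertion about accumulation points and show that the stronger one is false. We also repair a gap: the original proof relies on [5, Theorem 4.1], on the boundedness of the penalty, which fails without the threshold hypothesis of the main theorem.

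Several ingredients are borrowed. Concave quadratic minorants are a standard tool for weakly convex functions; see [9, Lemma 1]. Bounding the predicted decrease by comparison with a test point is familiar from convex bundle theory; see [2]. Moving toward a Slater point by an amount proportional to the infeasibility is the idea behind Robinson's error bound [11]. The compactness argument is that of Cheney and Goldstein [12] and Kelley [13]. Our contribution is their combination, the penalty estimate in Lemma 4.2, and the examples.

Section 2 fixes the assumptions and Sect. 3 describes the method. The proof is in Sect. 4. Section 5 contains the examples, which the proof does not use, and Sect. 6 concludes.

## 2 Definitions and Assumptions

For $f,F_1,\dots,F_p:\mathbb R^n\to\mathbb R$, consider the problem

$$\min f(x)\quad\text{s.t.}\quad F_j(x)\le 0,\quad j=1,\dots,p. \tag{1}$$

Put $F:=\max_jF_j$, $F_+:=\max\{F,0\}$ and $P(x;c):=f(x)+cF_+(x)$ for $c>0$. A feasible point $x$ is a *KKT point* if $0\in\partial f(x)+\sum_j\lambda_j\partial F_j(x)$ for some $\lambda_j\ge0$ with $\lambda_jF_j(x)=0$. Here $\partial$ is the limiting subdifferential.

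### 2.1 Lower-$C^2$ Functions

A function $\phi$ is *lower-$C^2$* on an open set $U$ if, near each point of $U$, the function $\phi+\frac\rho2|\cdot|^2$ is finite and convex for some $\rho\geq0$ [14, Theorem 10.33]. Such a function is locally Lipschitz, its subgradients are locally bounded, and the sum and maximum rules of convex analysis apply.

In particular, if $f$ and all $F_j$ are lower-$C^2$ near $y$, then

$$\partial P(y;c)=\{g+c\lambda v:\ g\in\partial f(y),\ v\in\partial F(y),\ \lambda\in[0,1],\ \lambda F(y)=F_+(y)\}. \tag{2}$$

The same rules, applied to $F_+=\max\{0,F_1,\dots,F_p\}$, show that a feasible point $y$ with $0\in\partial P(y;c)$ is a KKT point.

### 2.2 Assumptions

Fix a starting point $x^0$ and a number $M_0>0$.

**Assumption 2.1** The functions $f,F_1,\dots,F_p$ are lower-$C^2$ on a bounded open set $U$, and
$$L_0:=\{x\in\mathbb R^n: f(x)\le f(x^0)+M_0\}$$
is a compact subset of $U$.

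This is the setting of [5, Assumptions 2.1, 2.2 and Proposition 2.1(1)]. Let $D$ be the diameter of $L_0$. For $\phi$ lower-$C^2$ on $U$, we call $\rho\ge0$ a *threshold* of $\phi$ if

$$\phi(y)+\langle v,z-y\rangle-\frac\rho2|z-y|^2\le\phi(z)\qquad\text{for all } y,z\in L_0,\ v\in\partial\phi(y). \tag{3}$$

This is the only consequence of the convexity of $\phi+\frac\rho2|\cdot|^2$ "on $L_0$" that we need. The set $L_0$ itself need not be convex.

Thresholds exist. By compactness, one value of $\rho$ serves all pairs $y,z$ closer than some fixed distance. A larger value serves the remaining pairs, since $\phi$ and its subgradients are bounded on $L_0$.

Fix thresholds $\eta_f$ of $f$ and $\eta_F$ of $F$, and let $\eta_P(c)$ be the least threshold of $P(\cdot\,;c)$. By (2) and $\lambda F\le F_+$,

$$\eta_P(c)\le\eta_f+c\eta_F. \tag{4}$$

The second assumption is the strengthened Slater condition of [5, Assumption 2.3].

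**Assumption 2.2** There is $\tilde x\in L_0$ with $\sigma:=-F(\tilde x)-\frac{\eta_F}{2}D^2>0$.

## 3 The Method

### 3.1 The Model

At iteration $k$ the method has a stability center $x^k$, a penalty parameter $c_k$, a convexification parameter $\eta_k$ and a prox-parameter $\mu_k$. We write $R_k:=\eta_k+\mu_k$. The bundle consists of points $y^i$ with subgradients $g^i\in\partial f(y^i)$ and $h^i\in\partial F_+(y^i)$, for $i\in I_k$. Define the *cuts* and their maximum by

$$q_i^k(z):=P(y^i;c_k)+\langle g^i+c_kh^i,z-y^i\rangle-\frac{\eta_k}{2}|z-y^i|^2,\qquad Q_k:=\max_{i\in I_k}q_i^k .$$

The function $\widehat P_k:=Q_k+\frac{\eta_k}{2}|\cdot-x^k|^2$ is a maximum of affine functions with gradients $g^i+c_kh^i+\eta_k(y^i-x^k)$. It is exactly the model [5, (10)]. The candidate point and the predicted decrease [5, (11) and (21)] are therefore

$$y^{k+1}:=\arg\min_z\Big\{Q_k(z)+\frac{R_k}{2}|z-x^k|^2\Big\},\qquad \delta_{k+1}:=P(x^k;c_k)-Q_k(y^{k+1}). \tag{5}$$

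The function being minimized equals $\widehat P_k+\frac{\mu_k}{2}|\cdot-x^k|^2$, so it is strongly convex.

### 3.2 Algorithm

Here is the algorithm of [5] in this notation, with both stopping tolerances equal to zero.

**Step 0** (Initialization) Choose $m,\kappa\in(0,1)$, $\Gamma_1,\Gamma_2,\Gamma_3>1$ and $c_0,R_0>0$. Put $y^0=x^0$, $I_0=\{0\}$, $\mu_0=R_0$, $\eta_0=0$ and $k=0$. Obtain $g^0,h^0$.

**Step 1** (Candidate point) Compute $y^{k+1}$ and $\delta_{k+1}$ from (5).

**Step 2** (Stopping test) Stop if $\delta_{k+1}\le0$ and $F(x^k)\le0$.

**Step 3** (Prox-parameter) If $f(y^{k+1})>f(x^k)+M_0$, multiply $\mu_k$ by $\Gamma_2$ and return to Step 1. Otherwise put $\mu_{k+1}=\mu_k$.

**Step 4** (Penalty parameter) Put $c_{k+1}=\Gamma_3c_k$ if $\delta_{k+1}<\kappa F(x^k)$, and $c_{k+1}=c_k$ otherwise.

**Step 5** (Descent test) If $P(y^{k+1};c_k)\le P(x^k;c_k)-m\delta_{k+1}$, put $x^{k+1}=y^{k+1}$ (serious step). Otherwise put $x^{k+1}=x^k$ (null step).

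**Step 6** (Bundle) Obtain $g^{k+1},h^{k+1}$ and put $I_{k+1}=I_k\cup\{k+1\}$. After a serious step, older indices may be deleted.

**Step 7** (Convexification parameter) Let $\eta^{\min}_{k+1}$ be the least nonnegative value of $\eta_{k+1}$ for which $Q_{k+1}(x^{k+1})\le P(x^{k+1};c_{k+1})$. Put $\eta_{k+1}=\Gamma_1\eta_{k+1}^{\min}$ if $\eta^{\min}_{k+1}>\eta_k$, and $\eta_{k+1}=\eta_k$ otherwise. Increase $k$ and go to Step 1.

From now on, $\mu_k$ and $y^{k+1}$ denote the values with which Step 3 is passed. All three parameters are nondecreasing. As in the proof in [5], the model can only grow during null steps; Remark 4.1 treats smaller bundles.

**Lemma 3.1** *For every $z\in\mathbb R^n$,*

$$P(x^k;c_k)+\frac{R_k}{2}|y^{k+1}-x^k|^2\le\delta_{k+1}+Q_k(z)+\frac{R_k}{2}|z-x^k|^2. \tag{6}$$

*In particular, $\delta_{k+1}\ge\frac{R_0}{2}|y^{k+1}-x^k|^2\ge0$.*

*Proof* Inequality (6) restates (5). Now take $z=x^k$, and use $R_k\ge R_0$ and $Q_k(x^k)\le P(x^k;c_k)$. The latter holds by Step 7, or by Step 0 if $k=0$. □

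## 4 Convergence Analysis

Throughout this section Assumptions 2.1 and 2.2 hold, and the algorithm does not stop. We use two conditions on the run:

$$y^k\in L_0\quad\text{for all }k, \tag{7}$$

$$\eta_k\ge\eta_P(c_k)\quad\text{for all large }k. \tag{8}$$

Condition (7) also places every $x^k$ in $L_0$. Condition (8) follows from the hypothesis of [5, Theorem 4.2], which is that both sides become constant and their final values satisfy this inequality. Constants in $O(\cdot)$ are independent of $k$ and of the cut considered.

### 4.1 Stabilization of the Parameters

**Lemma 4.1** *Under (7), each loop between Steps 1 and 3 is finite, and $R_k=O(c_k)$.*

*Proof* By (4), $\eta_k^{\min}\le\eta_f+c_k\eta_F$. Hence $\eta_k\le\Gamma_1(\eta_f+c_k\eta_F)=O(c_k)$, and $\widehat P_k$ is Lipschitz with constant $O(c_k)$. A point $y$ computed in Step 1 with prox-parameter $\mu$ satisfies $\frac\mu2|y-x^k|^2\le\widehat P_k(x^k)-\widehat P_k(y)$, so $|y-x^k|=O(c_k/\mu)$.

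Since $f$ is uniformly continuous near $L_0$, there is a fixed $r>0$ such that Step 3 rejects $y$ only if $|y-x^k|>r$. Thus $\mu$ is increased only while $\mu=O(c_k)$. Both claims follow. □

**Lemma 4.2** *Under (7) and (8), the parameters $c_k$, $\eta_k$ and $\mu_k$ are eventually constant.*

*Proof* Each change multiplies a positive parameter by at least $\min_j\Gamma_j>1$. By Lemma 4.1 it therefore suffices to show that $c_k$ is bounded.

Suppose that $c_k\to\infty$. Let (8) hold from $k_0$ on, and put $c':=c_{k_0}$. Consider a large $k$ at which Step 4 raises the penalty, and omit the iteration indices. Then $0\le\delta<\kappa F(x)$. Put

$$t:=F(x)/\sqrt c\in(0,1),\qquad z:=x+t(\tilde x-x).$$

We claim that every cut $q$ satisfies

$$q(z)\le P(x;c)-\sigma ct+O(t). \tag{9}$$

Given this, (6) yields $\sigma ct\le\delta+\frac R2t^2D^2+O(t)$. But $\delta<\kappa\sqrt c\,t$ and $Rt=O(\sqrt c)$. Dividing by $t$ gives $\sigma c=O(\sqrt c)$, a contradiction.

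To prove (9), use (2) to write

$$q(w)=f(y)+\langle g,w-y\rangle+c\lambda\big(F(y)+\langle v,w-y\rangle\big)-\frac\eta2|w-y|^2 .$$

This is affine in $\lambda$. If $0<\lambda<1$, then $F(y)=0$ and both endpoints are allowed in (2). So we may assume $\lambda\in\{0,1\}$.

*Case $\lambda=0$.* Here $f(y)=P(y;c')$ and $g\in\partial P(y;c')$. Since $\eta\ge\eta_{k_0}\ge\eta_P(c')$, inequality (3) gives

$$q(x)\le P(x;c')=P(x;c)-(c-c')\sqrt c\,t .$$

Also $q(z)\le q(x)+O(ct)$, because $|\nabla q|=O(c)$ on the convex hull of $L_0$. For large $c$ the term $(c-c')\sqrt c\,t$ dominates, and (9) follows.

*Case $\lambda=1$.* Put $\theta:=\eta_P(c)$ and $\rho:=\eta_f+c\eta_F$, so that $\theta\le\min\{\eta,\rho\}$. The function

$$\ell(w):=f(y)+cF(y)+\langle g+cv,w-y\rangle-\frac\theta2|w-y|^2+\frac\theta2|w-x|^2$$

is affine and majorizes $q$. Inequality (3) for $P(\cdot\,;c)$ gives $\ell(x)\le P(x;c)$. The same inequality for $f$ and for $F$ gives

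$$\ell(\tilde x)\le f(\tilde x)+cF(\tilde x)+\frac{\rho-\theta}{2}|\tilde x-y|^2+\frac\theta2|\tilde x-x|^2\le f(\tilde x)+\frac{\eta_f}{2}D^2-\sigma c .$$

Now $q(z)\le(1-t)\ell(x)+t\ell(\tilde x)$ and $P(x;c)\ge\min_{L_0}f$, which proves (9). □

### 4.2 Feasibility and Optimality in the Limit

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold. Suppose that the algorithm does not stop and that (7) and (8) hold. Then the three parameters are eventually constant, and one of the following occurs.*

1. *There are infinitely many serious steps, and every accumulation point of the bounded sequence $\{x^k\}$ is a KKT point of (1).*
2. *There is a last stability center $\hat x$, followed only by null steps. Then $y^k\to\hat x$, and $\hat x$ is a KKT point of (1).*

*Proof* By Lemma 4.2 we may restrict attention to large $k$, for which the parameters have constant values $c,\eta,\mu$ with $\eta\ge\eta_P(c)$. Write $P:=P(\cdot\,;c)$ and $R:=\eta+\mu$.

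In case 1, $P(x^k)$ is bounded below and falls by at least $m\delta_{k+1}$ at each serious step. Hence $\delta_{k+1}\to0$ along the serious steps. Every center is the starting point of such a step.

In case 2, the failure of the descent test gives, for every $j\in I_k$,

$$(1-m)\delta_{k+1}<P(y^{k+1})-Q_k(y^{k+1})\le P(y^{k+1})-q_j^k(y^{k+1})=O(|y^{k+1}-y^j|). \tag{10}$$

The last estimate holds because $P$ and the cuts are uniformly Lipschitz on $L_0$ and $q_j^k(y^j)=P(y^j)$. The bundle contains all candidate points since the last serious step. In a bounded sequence, the distance from a term to the set of its predecessors tends to zero, since otherwise some subsequence would have no accumulation point. Thus $\delta_{k+1}\to0$, and $y^k\to\hat x$ by Lemma 3.1.

In both cases, any accumulation point $\bar x$ of $\{x^k\}$ is the limit of a subsequence along which $\delta_{k+1}\to0$. Step 4 no longer raises the penalty, so $\kappa F(x^k)\le\delta_{k+1}$, and $\bar x$ is feasible. Since $\eta\ge\eta_P(c)$, we have $Q_k\le P$ on $L_0$. Passing to the limit in (6) gives

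$$P(\bar x)\le P(z)+\frac R2|z-\bar x|^2\qquad\text{for all }z\in L_0 .$$

This also holds for $z\notin L_0$, since then $P(z)\ge f(z)>f(\bar x)=P(\bar x)$. Hence $0\in\partial P(\bar x)$, and $\bar x$ is a KKT point. □

*Remark 4.1* The theorem remains true if, at null steps, Step 6 discards old cuts whose multipliers in the subproblem are zero. Only case 2 is affected, and the classical argument applies (see [1]). The retained cuts give the same minimizer and the same optimal value $V_k$ in (5). By strong convexity,
$$V_k+\frac\mu2|y^{k+2}-y^{k+1}|^2\le V_{k+1}\le P(\hat x).$$
Thus $|y^{k+1}-y^k|\to0$, and we take $j=k$ in (10).

*Remark 4.2* In case 1, the distance from $x^k$ to the set of KKT points in $L_0$ tends to zero, and $|x^{k+1}-x^k|\to0$ by Lemma 3.1. If that set is finite, the whole sequence therefore converges.

## 5 Examples

In all three examples $p=1$, no cut is deleted, $m=0.05$, $\kappa=0.1$ and $\Gamma_1=\Gamma_2=\Gamma_3=1.1$. The function $F$ is affine on $U$, so we take $\eta_F=0$. Assumptions 2.1 and 2.2 hold in each case.

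### 5.1 Condition (7) Cannot Be Omitted

On $\mathbb R$, let $f(x)=\min\{|x|,5\}$. Let $F$ be continuous, with $F(x)=7-2x$ for $x\le4.5$ and $F(x)=1/5$ for $x\ge5$. Take $x^0=0$, $g^0=1$, $M_0=4$, $c_0=5$ and $R_0=3$. Then $L_0=[-4,4]$ and $F(4)<0$. Both functions are convex on $U=(-4.5,4.5)$, so $\eta_P(c)=0$ and (8) holds.

The first two iterations use the model $35-9x$ and predict a decrease of $27$. They produce $x^1=3$ and $x^2=6$. Both pass Step 3, and both are serious, since $P(\cdot\,;5)$ takes the values $35,8,6$ at $0,3,6$.

At $6$ the new cut is the constant $5+c_k/5$, and the old cuts have the smaller value $6-5c_k$. Hence $\eta_k=0$ throughout, and all later steps are serious steps of length zero. The algorithm never stops and stays at the infeasible point $6$.

### 5.2 The Centers Need Not Converge

Spirals are a known source of nonconvergent descent sequences; see [15]. We construct one that the algorithm follows exactly. In $\mathbb R^3$, put

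$$a_k:=(\cos\log k,\ \sin\log k,\ 10/\sqrt k),\qquad s_k:=a_{k+1}-a_k .$$

Then $|s_k|$ is decreasing and $|s_k|\sim t_k:=\log(1+1/k)$. For a sufficiently large $N>100$,

$$|a_j-a_i|^2\ge\frac32\sum_{l=i}^{j-1}|s_l|^2\qquad\text{whenever } i\ge N,\ j\ge i+2. \tag{11}$$

Indeed, if $j\le2i$, the angle $\varphi=\sum_{l=i}^{j-1}t_l$ is at most $\log2$, so the left side is at least $2-2\cos\varphi\ge0.95\varphi^2$. The sum defining $\varphi$ has at least two terms, so $\varphi^2\ge(2-o(1))\sum_{l=i}^{j-1}t_l^2$ as $i\to\infty$. If $j>2i$, the third coordinate contributes more than $8/i$, while $\sum_{l\ge i}|s_l|^2\sim1/i$.

For $i\ge N$ define

$$f_i:=6\sum_{l\ge i}|s_l|^2,\qquad u_i(x):=f_i-\langle s_i,x-a_i\rangle-5|x-a_i|^2 .$$

Then $u_i(a_j)\le f_j$ for all $i,j\ge N$:

- For $j=i$ and $j=i+1$, equality holds.
- For $j\ge i+2$, (11) gives $|s_i|\le|a_j-a_i|$ and then $u_i(a_j)\le f_i-4|a_j-a_i|^2\le f_j$.
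- For $j<i$, we have $u_i\le f_i+|s_i|^2/20\le f_{i-1}\le f_j$.

Let $f(x):=\max\{\sup_{i\ge N}u_i(x),\ |x|^2-2\}$ and $F\equiv-1$. Then $f$ is finite and coercive, and $f+5|\cdot|^2$ is convex. Moreover $f(a_k)=f_k$ and $-s_k\in\partial f(a_k)$ for $k\ge N$.

Start at $x^0=a_N$ with $R_0=1$, and use the subgradient $-s_k$ at $a_k$. The first step is serious and leads to $a_{N+1}$. Step 7 finds $\eta_1^{\min}=10$ and sets $\eta_1=11$. This exceeds the threshold $10$, so it never changes again.

At a later center $a_k$, the cuts are $u_i-\frac12|\cdot-a_i|^2$ for $N\le i\le k$. The point $a_{k+1}$ solves (5) for the newest cut alone. By (11), that cut is the largest one at $a_{k+1}$, so $a_{k+1}$ solves (5) for the whole bundle. The predicted decrease is $6.5|s_k|^2>0$ and the actual decrease is $6|s_k|^2$, so the step is serious.

Thus $x^k=a_{N+k}$, and all hypotheses of Theorem 4.1 hold. The accumulation points of $\{x^k\}$ form a circle.

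### 5.3 Without (8) the Penalty May Diverge

On $\mathbb R$, let $F(x)=x$. Let $f$ be a coercive $C^2$ function with $f(x)=1-x$ for $x\le-1$ and $f(x)=-x$ on $[0,1]$. Take $x^0=-1$, $M_0=1$, $c_0=2$ and $R_0=1/2$. The first step is serious and gives $x^1=1$.

We show by induction that, for $k\ge1$,

$$\eta_k=0,\qquad x^k\in[1/c_k,1],\qquad Q_k(x)=\max\{1-x,\ (c_k-1)x\}.$$

This holds for $k=1$. If it holds for $k$, then $y^{k+1}=1/c_k$, because $\frac12(x^k-1/c_k)\in[-1,c_k-1]=\partial Q_k(1/c_k)$. This point passes Step 3. The model equals $P(\cdot\,;c_k)$ on $[1/c_k,1]$, so the step is serious. The new cut repeats an old one, and the next model is exact at $x^{k+1}$. Step 7 therefore changes nothing, and the induction is complete.

The algorithm never stops, since $F(x^k)>0$ for $k\ge1$. If $k\ge2$ and $c_k=c_{k-1}$, then $x^k=1/c_k$ and $\delta_{k+1}=0<\kappa F(x^k)$, so the penalty is raised. Hence $c_k\to\infty$, although (7) holds. This contradicts [5, Theorem 4.1], which assumes no condition like (8).

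## 6 Conclusions

We have proved the convergence theorem of [5] from inequality (6) and elementary subdifferential calculus. Under the strengthened Slater condition and conditions (7) and (8), the parameters stabilize and every accumulation point of the centers is a KKT point. If the center eventually stays fixed through null steps, the candidate points converge to it. The examples show that (7) cannot be dropped, that stabilization of the penalty can fail without (8), and that the centers may fail to converge.
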